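# On the cost of nearly exact convex relaxations of minimal partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimal partition problem in the cube $(0,1)^d$, with a fixed number of labels and with potentials which are given on a grid of $N^d$ cells and bounded by $N$. We ask for its value, up to a fixed relative error on the perimeter term. In dimensions 2 and 3, a nonlocal linear program of size $N^{d+o(1)}$ achieves any such accuracy. In dimension $d\ge5$ its size is $\exp((\log N)^{(d-2)/2+o(1)})$. Assuming the Exponential Time Hypothesis, we prove that for $d\ge 5$, at least three labels and a small enough error, no algorithm improves the exponent $(d-2)/2$.

## 1 Introduction

### 1.1 Contribution

We study how far one can tighten the convex relaxation of minimal partitions proposed by Chambolle, Cremers and Pock [8]. These authors set aside the convex envelope of the partition energy as intractable. They replace it with a *local* convex envelope, which is dual to the paired calibrations of [19]. The two envelopes differ by a factor of at most 2, by the rounding theorem of Lellmann, Lenzen and Schnörr [20], a continuous version of [17]. Our question is what it costs to bring this factor down to $1+\varepsilon$, once locality is given up.

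The answer depends on the dimension. In the plane and in space, the cost is almost linear in the number of pixels. From dimension 5 on, under the Exponential Time Hypothesis (ETH), it is not polynomial, and we find the exact power of $\log N$ in its logarithm. To our knowledge, neither an approximation scheme nor such an obstruction was known for this problem.

On graphs, the related multiway cut problem is hard to approximate with three terminals [11], and has an approximation scheme in the planar case [5]. Neither result settles the Euclidean problem with potentials. For the travelling salesman and clustering problems, almost linear approximation schemes exist in every fixed dimension [3, 10, 16]. Minimal partitions thus behave differently.

Our recursive dissection follows Arora [3], and adapting the description of a cut to what crosses it is in the spirit of [16]. A direct transposition of [3] would give the exponent $d-1$. We reach $(d-2)/2$ because the deviations of an interface from flatness are square summable over the scales. This principle is familiar from Jones' theorem [15] and from quantitative differentiation [9]. We derive the form we need from the heat flow computation of Bakry and Ledoux [4], measuring flatness by the Gaussian barycenter as in [13].

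The lower bound uses the same principle in reverse. Corrugations of slope $w$ raise the area of an interface only by $O(w^2)$, so one interface can carry them at $w^{-2}$ scales. We make each scale encode a hard combinatorial problem.

### 1.2 The problem and the two bounds

Let $\Omega=(0,1)^d$. A partition is a $BV$ map $v:\Omega\to\{1,\dots,k\}$, which we identify with the vector $\mathbf v$ of the characteristic functions of its phases. Its perimeter is $\mathcal J(v)=\mathcal H^{d-1}(J_v)$, where $J_v$ is the jump set. Given potentials $\mathbf g=(g_1,\dots,g_k)$ and $\lambda>0$, let
$$\mathcal M_\lambda(\mathbf g)=\min_v\ \lambda\mathcal J(v)+\int_\Omega \mathbf g\cdot\mathbf v\,dx. \tag{1}$$
The problem of [8] is the case $\lambda=1$. We look for a number $V$ with
$$\mathcal M_1(\mathbf g)\le V\le\mathcal M_{1+\varepsilon}(\mathbf g). \tag{2}$$

This is what a nearly exact relaxation provides. Indeed, let $\mathcal J^{**}$ be the convex envelope of $\mathcal J$, and suppose $J'\le\mathcal J^{**}\le(1+\varepsilon)J'$. Then the infimum of $(1+\varepsilon)J'(\mathbf v)+\int\mathbf g\cdot\mathbf v$ satisfies (2). By [20], the local envelope does so with $\varepsilon=1$.

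For $N\ge3$, let $\mathcal G_N$ be the set of potentials which are constant on each cell of the grid of step $1/N$, with values in $\frac1N\mathbb Z\cap[-N,N]$.

**Theorem 1.1.** *Fix $d,k\ge2$ and $\varepsilon>0$. There are a constant $C$ and an algorithm which, given $\mathbf g\in\mathcal G_N$, computes a number $V$ satisfying (2) in time*
$$N^d\exp\!\big(C(\log N)^{\frac{d-2}2}(\log\log N)^2\big). \tag{3}$$
*This number is the value of a linear program with at most (3) variables and constraints. The constraints do not depend on $\mathbf g$, and the objective is affine in $\mathbf g$.*

**Theorem 1.2.** *Let $d\ge5$, $k\ge3$, and assume ETH. There are $\varepsilon_0,C>0$, depending only on $d$, such that no algorithm running in time*
$$\exp\!\big(O\big((\log N)^{\frac{d-2}2}(\log\log N)^{-C}\big)\big)$$
*computes, for every $\mathbf g\in\mathcal G_N$, a number between $\mathcal M_1(\mathbf g)-\varepsilon_0$ and $\mathcal M_{1+\varepsilon_0}(\mathbf g)+\varepsilon_0$.*

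Under these assumptions, therefore, no relaxation within a factor $1+\varepsilon_0$ of $\mathcal J^{**}$ can be minimized in polynomial time, whether or not it is local.

Three limitations should be noted.

- The error in (2) is relative to the perimeter, as in the envelope estimates of [8]. Theorem 1.2 says nothing about errors relative to the total energy with nonnegative potentials.
- The algorithm contains a finite table depending on $(d,k,\varepsilon)$, and its constants are far too large for practical use.
- For $d=4$ the bound (3) is $N^{O((\log\log N)^2)}$. We do not know whether polynomial time is possible.

### 1.3 Outline

Section 2 collects the results we quote. Section 3 shows that a set of finite perimeter has short approximate descriptions at all scales at once. We deduce Theorem 1.1 in Section 4. Section 5, which is independent of Sections 3 and 4, proves Theorem 1.2. An appendix recalls how to draw a graph in a grid.

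## 2 Preliminaries

### 2.1 Caccioppoli partitions

We write $\mathcal J(v;U)=\mathcal H^{d-1}(J_v\cap U)$ and use two standard facts, see [2].

First, the Poincaré and trace inequalities show that for a partition $v$ of a box $Q$ of diameter $\ell$, there is a label $i$ with
$$\ell^{-1}|\{v\ne i\}\cap Q|+\mathcal H^{d-1}(\{v\ne i\}\cap\partial Q)\le C\mathcal J(v;Q). \tag{4}$$
Here $C$ depends only on $k$ and on the shape of $Q$.

Second, we use slicing. On almost every line of a given direction, $v$ is piecewise constant. It jumps exactly at the points of $J_v$, between the two traces. For a Borel set $Z\subset J_v$, the integral over these lines of the number of points of $Z$ is at most $\mathcal H^{d-1}(Z)$. Likewise, the restrictions of $v$ to parallel hyperplanes are almost all partitions, and the integral of their perimeters is at most $\mathcal J(v)$.

### 2.2 Independent sets

ETH states that for some $c>0$, no deterministic algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. Let $\alpha(G)$ be the largest size of an independent set of a graph $G$.

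**Theorem 2.1** ([6, 12, 14, 22]). *Assume ETH. There are constants $\Delta,\delta_0,c_0>0$ for which no algorithm running in time $\exp(O(m/(\log m)^{c_0}))$ solves the following problem. Given a graph $G$ with $m$ vertices, all of degree between 1 and $\Delta$, and an integer $0\le T\le m$, distinguish $\alpha(G)\le T$ from $\alpha(G)\ge T+\delta_0m$.*

This is a standard combination. The sparsification lemma [14] reduces 3-SAT to formulas of linear size. The PCP theorem of [6, 12] creates a constant gap, with a polylogarithmic increase in size. The linear reductions of [22] then lead to independent sets in graphs of bounded degree.

## 3 Short descriptions of Caccioppoli sets

In this section, constants depend only on $d$. Let $M=2^L$ with $L\ge2$, and let $E\subset(0,M)^d$ have finite, nonzero perimeter. We extend $E$ by reflections to a $2M$-periodic set. Integrals in $x$ are taken over one period, in which the perimeter is $P=2^d\,\mathrm{Per}(E;(0,M)^d)$.

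### 3.1 Distance to half-spaces

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\phi$ and $\Phi$ be the one-dimensional Gaussian density and distribution function. For $r>0$, define
$$u_r(x)=\int\chi_E(x+ry)\,d\gamma(y),\qquad a_r=\Phi^{-1}(u_r),$$
$$D_r=\phi(a_r)-r|\nabla u_r|,\qquad F(r)=\frac1r\int\phi(a_r)\,dx.$$

Let $e$ be the direction of $\nabla u_r(x)$, or $e_1$ if this gradient vanishes. The half-space $\Pi_{x,r}=\{y:y\cdot e>-a_r(x)\}$ has the same Gaussian measure as $E_{x,r}=(E-x)/r$. We put $\delta_r(x)=\gamma(E_{x,r}\triangle\Pi_{x,r})$.

**Lemma 3.1.** *We have $D_r\ge0$ and $|\nabla a_r|\le1/r$. Moreover,*
$$\delta_r\le6\tau\,\phi(a_r)+D_r/\tau\quad\text{for all }\tau>0, \tag{5}$$
$$F(r)\le P,\qquad\int_0^\infty\frac{dr}{r^2}\int D_r\,dx\le P. \tag{6}$$

*Proof.* Fix $x$ and $r$, and write $a=a_r(x)$. The integral of $y\cdot e\,d\gamma$ is $r|\nabla u_r(x)|$ over $E_{x,r}$, and $\phi(a)$ over $\Pi_{x,r}$. Since the two sets have the same measure,
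$$D_r(x)=\int_{E_{x,r}\triangle\Pi_{x,r}}|y\cdot e+a|\,d\gamma\ge0.$$
It follows that $|\nabla a_r|=|\nabla u_r|/\phi(a_r)\le1/r$.

The strip $\{|y\cdot e+a|\le\tau\}$ has measure at most $2\tau\phi(a)\exp(\tau|a|)$. The part of the symmetric difference outside this strip has measure at most $D_r(x)/\tau$. This gives (5) when $\tau|a|\le1$. Otherwise,
$$\delta_r(x)\le2\Phi(-|a|)\le2\phi(a)/|a|\le2\tau\phi(a).$$

By the Gaussian isoperimetric inequality [7], $\phi(a)$ is at most the Gaussian perimeter of $E_{x,r}$. Integrating in $x$ gives $F(r)\le P$.

Finally, $\partial_ru_r=r\Delta u_r$, and $\mathcal I=\phi\circ\Phi^{-1}$ satisfies $\mathcal I''=-1/\mathcal I$. An integration by parts yields
$$-F'(r)=\frac1{r^2}\int\frac{\phi(a_r)^2-r^2|\nabla u_r|^2}{\phi(a_r)}\,dx\ge\frac1{r^2}\int D_r\,dx.$$
Since $0\le F\le P$, (6) follows. □

### 3.2 Simple sets

Divide a cube, of any dimension, into subcubes whose side is $2^p$ times smaller. A subset $A$ of the cube is *$(p,T)$-simple* if one can mark at most $T$ subcubes so that the following holds.

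1. Each unmarked subcube is contained in $A$ or disjoint from it. Two unmarked subcubes with a common face are of the same kind.
2. When a marked subcube is divided into cubes whose side is $4^p$ times smaller again, $A$ consists there of those cubes whose centers lie in some half-space.

A set of $n$ points of $\mathbb R^d$ has at most $2n^d$ intersections with half-spaces, and these can be listed in polynomial time. A simple set is determined by its marked subcubes, their contents and the kinds of their neighbours, or by one bit if nothing is marked. Hence the $(p,T)$-simple sets can be listed in time
$$2^{Cp(T+1)}. \tag{7}$$
Almost every section of a simple set parallel to a face is simple. Its marks come from the marked subcubes which it meets.

**Proposition 3.2.** *Let $0<\theta\le\theta_d$, where $\theta_d\le 1/4$ is small enough, and let $p$ be the least integer with $2^p\ge\sqrt L/\theta$. There are sets $E^0,\dots,E^L\subset(0,M)^d$ such that $E^l$ is $(p,\theta^{-1}p\,2^{p(d-1)})$-simple in each dyadic cube of side $2^l$, and*
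$$\sum_{l=0}^L2^{-l}\,|(E\triangle E^l)\cap(0,M)^d|\le C\theta P. \tag{8}$$

*Proof.* By (6), we can choose $r_j\in[2^j,2^{j+1}]$, $j\in\mathbb Z$, with
$$\sum_jr_j^{-1}\int D_{r_j}\,dx\le2P. \tag{9}$$
Given $l$, we write $j=l-p$.

**Step 1.** In each dyadic cube $q$ of side $2^j$, choose a point $x_q$ where $\delta_{r_j}$ is at most its mean over $q$. In $q$, replace $E$ by the half-space $x_q+r_j\Pi_{x_q,r_j}$. The error is at most $C\int_q\delta_{r_j}$. By (5) with $\tau=L^{-1/2}$, (6) and (9), the total contribution to (8) is at most
$$C2^{-p}\sum_{j=-p}^{L-p}r_j^{-1}\int\delta_{r_j}\,dx\le C2^{-p}\sqrt L\,P\le C\theta P.$$

Mark $q$ if $|a_{r_j}(x_q)|\le3\sqrt d$. An unmarked cube is full or empty according to the sign of $a_{r_j}(x_q)$. Since $|\nabla a_{r_j}|\le1/r_j$, adjacent unmarked cubes are of the same kind, and $\phi(a_{r_j})\ge c$ on marked cubes.

By (6), the marked cubes have total volume at most $C2^jP$. We digitize their half-spaces as in condition 2. This changes a fraction $C4^{-p}$ of their volume, and adds at most $C8^{-p}LP\le C\theta P$ to (8).

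**Step 2.** Call a dyadic cube of side $2^l$ *heavy* if it has more than $\theta^{-1}p\,2^{p(d-1)}$ marks. We make $E^l$ empty in the heavy cubes, and keep the set of Step 1 elsewhere. It remains to bound the volume of the heavy cubes.

Let $K$ be the Gaussian kernel of variance $r_l^2-r_j^2$, which is comparable to $4^l$. Since $u_{r_l}=K*u_{r_j}$ and $D_{r_j}\ge0$, the function
$$\Theta_l=K*\frac{\phi(a_{r_j})}{r_j}-|\nabla u_{r_l}|$$
is nonnegative. Its integral is $F(r_{l-p})-F(r_l)+r_l^{-1}\int D_{r_l}$. Summing over $l$, we get
$$\sum_l\int\Theta_l\,dx\le(p+2)P.$$

On a heavy cube, the first term of $\Theta_l$ is at least $c\,p\,\theta^{-1}2^{-l}$, while $|\nabla u_{r_l}|\le2^{-l}$. For small $\theta_d$, we thus have $2^{-l}\le C\theta p^{-1}\Theta_l$ on heavy cubes. Their contribution to (8) is at most $C\theta P$. □

The proposition holds trivially when $E$ has zero perimeter.

## 4 A nonlocal relaxation

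We now prove Theorem 1.1. We may assume $\varepsilon\le1$. We shall choose, in this order, two large integers $R,R'$ and a small $\theta>0$, all depending only on $(d,k,\varepsilon)$.

### 4.1 Discretization

Let $M=2^L$ be the least power of two with $M\ge R'N$. We dilate $\Omega$ to $(0,M)^d$ and divide the potentials by $M$. This multiplies (1) by $M^{d-1}$, and now $|g_i|\le1/R'$.

The unit cubes of the integer grid are called *blocks*. Each face of a block is divided into $R^{d-1}$ equal squares. A *state* of the face is a labeling of these squares, and $\Sigma$ denotes the finite set of states. A *configuration* $z$ gives a state to every face, including those on $\partial\Omega$.

A configuration induces a labeling $z_Q$ of the boundary of each block $Q$. We call $Q$ *mixed* if $z_Q$ is not constant, and we let $\iota(z_Q)$ be the label of the first square of $\partial Q$. For a partition $u$ of $Q$, put
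$$b(u,z_Q)=\mathcal J(u;Q)+\mathcal H^{d-1}(\{u\ne z_Q\}\cap\partial Q),\qquad\mu(z_Q)=\inf_ub(u,z_Q).$$

Fix rational numbers $\hat\mu(z_Q)$ between $(1+\frac\varepsilon{10})\mu(z_Q)$ and $(1+\frac\varepsilon5)\mu(z_Q)$. They form a finite table, independent of $N$ and $\mathbf g$. The discrete energy is
$$H(z)=\sum_Q\Big(\hat\mu(z_Q)+\int_Qg_{\iota(z_Q)}\,dx\Big).$$

**Lemma 4.1.** *For suitable $R$ and $R'$, every configuration satisfies $H(z)\ge\mathcal M_1(\mathbf g)$. Moreover, for every partition $v$ there is a configuration $z$ with at most $C\mathcal J(v)$ mixed blocks and*
$$H(z)\le(1+\tfrac\varepsilon2)\mathcal J(v)+\int\mathbf g\cdot\mathbf v\,dx.$$

*Proof.* Apply (4) to $u$, and let $i$ be the resulting label. If $z_Q\not\equiv i$, in particular if $Q$ is mixed, then $b(u,z_Q)\ge cR^{1-d}$. In all cases, therefore, $|\{u\ne\iota(z_Q)\}|\le CR^{d-1}b(u,z_Q)$. If $R'$ is large in terms of $R$, we obtain
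$$\Big|\int_Q\mathbf g\cdot\mathbf u-\int_Qg_{\iota(z_Q)}\Big|\le\frac\varepsilon{10}\,b(u,z_Q). \tag{10}$$

Gluing partitions $u_Q$ of the blocks gives a partition of perimeter at most $\sum_Qb(u_Q,z_Q)$. Using (10) and taking infima proves the first claim.

For the second claim, extend $v$ by reflections. Let $v^t$ be its translate by a vector $t$ uniformly distributed in $(-\frac12,\frac12)^d$. The law of $t$ is invariant under coordinate reflections, so the mean of $\mathcal J(v^t;\Omega)$ is $\mathcal J(v)$. Also $\|\mathbf v^t-\mathbf v\|_{L^1(\Omega)}\le C\mathcal J(v)$ for every $t$.

Give each square the label which $v^t$ takes most often on it. By slicing and by (4) in dimension $d-1$, the mean total area where this label differs from $v^t$ is at most $C\mathcal J(v)/R$. Hence, for some $t$,
$$\sum_Qb(v^t,z_Q)\le(1+C/R)\,\mathcal J(v).$$
This bounds the number of mixed blocks. Together with (10), it gives
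$$H(z)\le\Big[\Big(1+\frac{3\varepsilon}{10}\Big)\Big(1+\frac CR\Big)+\frac C{R'}\Big]\mathcal J(v)+\int\mathbf g\cdot\mathbf v\,dx,$$
where $C$ depends only on $d$ and $k$. We conclude by choosing $R$, and then $R'$, large enough. □

### 4.2 Dissections

Let $p$ be as in Proposition 3.2, and put $\rho_l=\max\{1,2^{l-2p}\}$. A box has *level* $l$ if the length of its longest side lies in $[2^l,2^{l+1})$. For $l\ge3$, a *cut* of the box is a section orthogonal to a longest side, through the middle third of that side, at a coordinate which is a multiple of $\rho_l$.

A *dissection* is obtained by cutting $\Omega$ recursively until all boxes have level at most 2. Two properties will be used.

- Along a branch, each coordinate is cut at most twice at a given level. Hence each point lies in at most $2d$ open boxes of a given level $l\ge3$.
- The coordinates of a box of level $l$ are multiples of $\rho_l$. Hence, over all dissections, only $2^{O(p)}$ boxes of each level contain a given point.

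A *pattern* on a cut of a box of level $l$ is an assignment of states to its faces, obtained as follows. For each $\sigma\in\Sigma$, choose a set $A_\sigma\subset\mathbb R^{d-1}$ which is $(p,C_*p\,2^{p(d-2)})$-simple in each dyadic cube of side $2^l$ met by the cut. There are at most $3^{d-1}$ such cubes. Then give each face $f$ the first state $\sigma$ which maximizes $\mathcal H^{d-1}(A_\sigma\cap f)$.

The constant $C_*=C_*(d,k,R,\theta)$ is fixed in the next proof. By (7), the number of patterns on a cut is at most
$$W=\exp\!\big(CL^{\frac{d-2}2}(\log L)^2\big). \tag{11}$$
A configuration is *structured* if, for some dissection, its restriction to each cut is a pattern.

**Lemma 4.2.** *A configuration with $n$ mixed blocks can be made structured by changing at most $C\theta n$ faces, where $C$ depends only on $d,k,R$.*

*Proof.* For a direction $\beta$ and a state $\sigma$, let $E_{\beta,\sigma}$ be the union of the blocks whose lower face in direction $\beta$ has state $\sigma$. Two adjacent blocks which are not mixed carry the same constant. Hence $\mathrm{Per}(E_{\beta,\sigma};\Omega)\le2dn$. Let $E^l_{\beta,\sigma}$ be the sets given by Proposition 3.2.

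Consider an open box $B$ of level $l\ge3$, with longest side $(x_0,x_0+s)$ in direction $\beta$. Draw $t$ uniformly in $(x_0+s/2,\,x_0+2s/3)$, and let $t'$ be the largest multiple of $\rho_l$ below $t$. Since $\rho_l\le s/6$, the section at $t'$ is a cut.

Let $A_\sigma$ be the section of $E^l_{\beta,\sigma}$ at $t$, and assign states to the cut by the rule above. Suppose a face $f$ of state $\sigma$ receives $\sigma'\ne\sigma$. Then
$$\mathcal H^{d-1}(f\setminus A_\sigma)+\mathcal H^{d-1}(f\cap A_{\sigma'})\ge1.$$
So the number of changed faces is at most the total area, within the cut, by which the sets $A_\sigma$ differ from the sections of the sets $E_{\beta,\sigma}$ just above $t'$.

If $\rho_l=1$, the latter are also the sections at $t$. Otherwise they differ from the sections at $t$ by at most the perimeter in $B\cap\{t'<x_\beta<t'+\rho_l\}$. The mean number of changed faces is therefore at most
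$$C\sum_\sigma\Big(2^{-l}\,|B\cap(E_{\beta,\sigma}\triangle E^l_{\beta,\sigma})|+4^{-p}\,\mathrm{Per}(E_{\beta,\sigma};B)\Big). \tag{12}$$

Next, $B$ meets at most $3^d$ dyadic cubes of side $2^l$. Each of their marked subcubes meets $\{x_\beta=t\}$ with probability at most $6\cdot2^{-p}$. The mean number of marks met, summed over $\sigma$, is thus at most $C\theta^{-1}p\,2^{p(d-2)}$.

By Markov's inequality, some $t$ makes both numbers at most three times these bounds. With a suitable $C_*$, this gives a pattern on a cut of $B$.

We proceed recursively, always using the original sets $E_{\beta,\sigma}$. Distinct cuts have no face in common, so the result is structured. To conclude, sum (12) over the boxes, using their bounded overlap at each level, (8), and $4^{-p}L\le\theta$. □

### 4.3 Proof of Theorem 1.1

Let $V$ be the minimum of $H$ over the structured configurations. Changing one face changes $H$ by at most a constant. Lemmas 4.1 and 4.2, applied to a minimizer for $\mathcal M_{1+\varepsilon}(\mathbf g)$, thus give (2) when $\theta$ is small enough.

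We compute $V$ by dynamic programming. A *subproblem* consists of a box and, for each of its sides not contained in $\partial\Omega$, a cut containing this side together with a pattern on that cut. By Section 4.2, there are at most $M^dW^{O(1)}$ subproblems.

An *option* for a box of level at least 3 is a cut with a pattern. It has zero cost and generates two subproblems. An option for a smaller box is a choice of states for its remaining faces. It generates nothing, and its cost is the part of $H$ carried by the box.

The value of a subproblem is the minimum, over its options, of the cost plus the values of the generated subproblems. The root has value $V$. The state which a pattern gives to a face can be evaluated in time $L^{O(1)}$. Hence the total time is $M^dW^{O(1)}$, which is (3) by (11).

As in [21], this recursion is a linear program. Take one nonnegative variable for each option. Require the variables of the root to sum to 1. For every other subproblem, require its variables to have the same sum as those of the options which generate it. Minimize the total cost.

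Multiplying each constraint by the value of its subproblem and summing shows that every feasible point costs at least $V$. An optimal dissection gives a feasible point of cost $V$. Only the costs depend on $\mathbf g$, and they are affine in it. □

## 5 The lower bound

We now prove Theorem 1.2. It is enough to treat $k=3$. Further labels can be given the potential of label 3, since merging labels does not increase the perimeter.

We work in $Q=(0,1)^{d-1}\times(-\frac12,\frac12)$ and write $x=(x',x_d)$. The *flat* partition equals 1 for $x_d<0$ and 2 for $x_d>0$. Let $(G,T)$ be an instance from Theorem 2.1, with $m$ large. Constants depend only on $d,\Delta,\delta_0$.

### 5.1 A graph drawn on an interface

By Lemma A.1, there is an integer $n$ comparable to $m^{1/(d-2)}$ for which $G$ has a drawing $\Gamma$ in the grid of step $w=1/n$ in $[w,1-w]^{d-1}$. This drawing consists of:

- disjoint trees $\Gamma_i$, one for each vertex $i$, each containing a grid edge parallel to $e_1$, whose midpoint we call $c_i$;
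- for each edge $e=ij$ of $G$, one grid edge which leads from $\Gamma_i$ to $\Gamma_j$ in the direction $+e_1$, whose midpoint we call $c_e$.

We set $h=w^2$ and $\rho=w^5$, and note that
$$cw^2\le mw^d\le Cw^2. \tag{13}$$

Let $\psi$ equal 1 on $[0,\frac18]$, vanish on $[\frac14,\infty)$, and be affine in between. Consider the thin region
$$0<x_d<h\,\psi\big(\mathrm{dist}_\infty(x',\Gamma)/w\big).$$
Its floor is horizontal, and its roof is polyhedral with slope at most $8w$.

Near each $c_e$, we cut this region by three *walls*, at $x_1-(c_e)_1=-h,0,h$. This divides it into cells $Y_i$, one along each tree, and two small cells $Z_e,Z'_e$ for each edge. Along $e=ij$, one meets $Y_i,Z_e,Z'_e,Y_j$ in this order.

Each facet receives a unit normal $\omega$, which equals $e_1$ on walls and points upwards otherwise. It also receives a vector $q\in\{0,\frac12,1\}^3$. A jump from label $a$ to label $b$ in the direction $\omega$ is *free* when $q_b-q_a=1$.

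| Facet | $q$ | Free jumps |
|---|---|---|
| floor and roof of $Y_i$; $\{x_d=0\}$ outside the floors | $(0,1,\frac12)$ | $1\to2$ |
| floor of $Z_e$ | $(0,\frac12,1)$ | $1\to3$ |
| roof of $Z_e$ | $(0,1,0)$ | $1\to2,\ 3\to2$ |
| floor of $Z'_e$ | $(0,1,1)$ | $1\to2,\ 1\to3$ |
| roof of $Z'_e$ | $(\frac12,1,0)$ | $3\to2$ |
| wall between $Y_i$ and $Z_e$ | $(1,0,1)$ | $2\to1,\ 2\to3$ |
| wall between $Z_e$ and $Z'_e$ | $(0,1,\frac12)$ | $1\to2$ |
| wall between $Z'_e$ and $Y_j$ | $(1,\frac12,0)$ | $3\to1$ |

By (13), the facets outside the first row have total area $O(w^2)$.

**Small cubes.** Split the facets into $O(n^{d-1})$ convex polytopes of diameter $O(w)$. Once $x_d$ is stretched by $1/w$, the floors and roofs form in each grid cell one of finitely many figures, dilated by $w$. The walls are orthogonal to $e_1$, at mutual distance at least $h$. We can thus arrange that a point of a polytope at distance $r\le h$ or more from its relative boundary is at distance at least $cwr$ from the other polytopes.

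Tile the hyperplane of each polytope with $(d-1)$-cubes of side $\rho$. Keep those lying in the polytope at distance at least $C\rho/w$ from its boundary. Each of them is the middle section of a $d$-cube.

These $d$-cubes are disjoint, lie in $Q$, and each meets only its own polytope. The uncovered area of the facets is $O(n^{d-1}w^{d-2}\rho/w)=O(w^3)$. For each such cube $S$, fix a similarity $\varphi_S:Q\to S$ which sends the direction $e_d$ to $\omega$.

**A random skeleton.** Choose independent parameters
$$t_1,\dots,t_{d-1}\in(-\tfrac w{16},\tfrac w{16}),\qquad t_d,\,s\in(\tfrac h4,\tfrac{3h}4),\qquad\tau\in(\tfrac14,\tfrac12),$$
each with the symmetric triangular density on its interval. Put
$$P_i=(c_i,0)+(s,t_2,\dots,t_d),\qquad P_e=(c_e,0)+(s,t_2,\dots,t_d).$$
These points lie on $(\Gamma\times\{0\})+t$, with $P_i\in Y_i$ and $P_e\in Z'_e$.

The *skeleton* consists of $(\Gamma\times\{0\})+t$ and of vertical *legs*. Two legs join each $P_i$ to the heights $\pm\tau$, and one joins each $P_e$ to the height $\tau$.

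The horizontal part of the skeleton meets only cubes on walls. A leg meets only cubes on the floor, or on the horizontal part of the roof, of its own cell. In both cases the skeleton is parallel to $\omega$ in the cube.

A cube from the first row of the table is a *socket* if no skeleton meets it. All other cubes are *plain*. Each leg sweeps a column of section $O(hw^{d-2})=O(w^d)$. By (13), the plain cubes therefore cover an area $O(w^2)$ of the facets. We let $U$ be the complement in $Q$ of the closed sockets.

**The potential.** Let $\zeta\in C^2_c(Q;[0,1])$ be a piecewise polynomial cutoff, equal to 1 at distance more than $w$ from $\partial Q$, with $C^2$ norm $O(w^{-2})$. Define $\xi_a=q_a\,(\zeta\circ\varphi_S^{-1})\,\omega$ in each plain cube $S$, and $\xi_a=0$ elsewhere.

Let $Q^\pm=Q\cap\{\pm x_d>\frac14\}$, and let $X^\pm$ be random points of $Q^\pm$ with independent triangular coordinates. Define
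$$\mathcal R(v)=\sum_i\mathbb P\big(v(P_i)=1\big)-T\,\mathbb P\big(v(X^-)=1\big)-(m-T)\,\mathbb P\big(v(X^+)=1\big).$$
This is the integral of $\chi_{\{v=1\}}$ against a Lipschitz function of mean zero.

For a small constant $\lambda>0$, we define $\mathbf g^\circ$ by
$$\int\mathbf g^\circ\cdot\mathbf v\,dx=\sum_{a=1}^3\int_{\{v=a\}}\operatorname{div}\xi_a\,dx-\lambda w^d\,\mathcal R(v).$$
Its components are Lipschitz, have mean zero, and vanish in the sockets and on $\partial Q$.

Integrating by parts, we find
$$\mathcal J(v;U)+\int\mathbf g^\circ\cdot\mathbf v\,dx=\mathcal E(v)-\lambda w^d\,\mathcal R(v), \tag{14}$$
where
$$\mathcal E(v)=\int_{J_v\cap U}\big(1-(\xi_{v^+}-\xi_{v^-})\cdot\nu_v\big)\,d\mathcal H^{d-1}.$$
The integrand is nonnegative. It is at least $\frac12$, except at the points of a plain cube where the jump is free.

### 5.2 One scale

**Proposition 5.1.** *If $\lambda$ is a small enough constant and $m$ is large, the following holds.*

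*(i) If $\alpha(G)\le T$, then (14) is nonnegative for every partition $v$.*

*(ii) If $\alpha(G)\ge T+\delta_0m$, there is a partition $v^\circ$, flat near $\partial Q$, such that $v^\circ\circ\varphi_S$ is constant or flat for each socket $S$. For $v^\circ$, the quantity (14) is at most $-cw^2$, and*
$$\mathcal J(v^\circ;U)\le Cw^2,\qquad1\le\mathcal J(v^\circ;Q)\le1+Cw^2. \tag{15}$$

*Proof.* **Step 1.** Assume $\alpha(G)\le T$. By (4), there are labels $a^\pm$ with
$$|\{v\ne a^\pm\}\cap Q^\pm|\le C\mathcal E(v). \tag{16}$$
A *defect* of the skeleton is a jump of $v$ along it which is not free, or an end of a leg in $Q^\pm$ where $v\ne a^\pm$. Let $\mathsf d$ be the number of defects.

The transverse position of each segment of the skeleton has a density bounded by $Cw^{-d}$. The same bound holds for the position in $Q^\pm$ of the end of each leg. The regions swept by the segments have bounded overlap. Slicing and (16) therefore give
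$$\mathbb E\,\mathsf d\le Cw^{-d}\,\mathcal E(v). \tag{17}$$

**Step 2.** Let $I=\{i:v(P_i)=1\}$. We claim that, almost surely,
$$|I|-T\,\mathbf 1_{a^-=1}-(m-T)\,\mathbf 1_{a^+=1}\le\Delta\,\mathsf d. \tag{18}$$
This is clear if $a^-=a^+=1$.

Suppose $a^-\ne1$. Going up along the legs of $P_i$, no free jump leads to label 1. Hence the lower leg has a defect for each $i\in I$, and $|I|\le\mathsf d$.

Suppose finally that $a^-=1$ and $a^+\ne1$. Let $e=ij$ be an edge with $i,j\in I$. Follow the skeleton from $P_i$ to $P_j$ through $P_e$, and assume that this path has no defect.

The label is initially 1. By the table, it cannot change at the first wall. It may become 2 at the second wall, and in either case it cannot change at the third. Since $v(P_j)=1$, we must have $v(P_e)=1$. But the roof of $Z'_e$ has no free jump from label 1, so the leg of $P_e$ has a defect.

Thus every edge inside $I$ has a defect on its path or on its leg. A defect serves at most $\Delta$ edges. Removing from $I$ one end of each such edge leaves an independent set, so $|I|\le T+\Delta\mathsf d$. This proves (18).

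Taking expectations and using (16) and (17), we obtain
$$\mathcal R(v)\le C(w^{-d}+m)\,\mathcal E(v)\le C'w^{-d}\,\mathcal E(v).$$
Claim (i) follows for any rational $\lambda\in(0,1/C']$.

**Step 3.** Now let $I$ be an independent set with $|I|\ge T+\delta_0m$. Put label 1 in $\{x_d<0\}$, and label 2 in the part of $\{x_d>0\}$ outside the cells. Give $Y_i$ the label 1 if $i\in I$, and 2 otherwise. For each edge, complete the labels of $(Y_i,Z_e,Z'_e,Y_j)$ to
$$(1,1,2,2),\qquad(2,1,2,2)\qquad\text{or}\qquad(2,3,3,1).$$
This defines $v^\circ$. All its jumps are free jumps of the table.

Almost every vertical line meets the interface. Those which avoid the small cells meet it exactly once, on a facet of slope at most $8w$. With the area bounds of Section 5.1, this gives (15).

Only the uncovered area and the margins of the cutoffs contribute to $\mathcal E(v^\circ)$, so $\mathcal E(v^\circ)\le Cw^3$. On the other hand, $\mathcal R(v^\circ)=|I|-T\ge\delta_0m$. By (13), the quantity (14) is at most $-cw^2$ when $m$ is large. □

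### 5.3 Proof of Theorem 1.2

**Step 1.** We plug the construction into its own sockets. Let $g^{(0)}_a=q_a\,\partial_d\zeta$ with $q=(0,1,\frac12)$, and
$$\mathbf g^{(j+1)}=\mathbf g^\circ+\sum_{\text{sockets }S}\rho^{-1}\,\mathbf g^{(j)}\circ\varphi_S^{-1},$$
each term being extended by zero. All components have mean zero.

Write $\mathcal E_j(v)=\mathcal J(v;Q)+\int\mathbf g^{(j)}\cdot\mathbf v$. An integration by parts gives $\mathcal E_0\ge0$. By scaling,
$$\mathcal E_{j+1}(v)\ge\mathcal J(v;U)+\int\mathbf g^\circ\cdot\mathbf v\,dx+\rho^{d-1}\sum_{\text{sockets }S}\mathcal E_j(v\circ\varphi_S). \tag{19}$$
Equality holds when $J_v$ meets the boundaries of the sockets in an $\mathcal H^{d-1}$-null set.

If $\alpha(G)\le T$, Proposition 5.1(i) and induction show that $\mathcal E_j\ge0$ for all $j$.

**Step 2.** Suppose $\alpha(G)\ge T+\delta_0m$. Let $v^{(0)}$ be the flat partition. We obtain $v^{(j+1)}$ from $v^\circ$ by inserting a copy of $v^{(j)}$ in each socket where $v^\circ$ is flat. All these partitions are flat near $\partial Q$, so equality holds in (19). The sockets where $v^\circ$ is constant contribute zero.

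Let $A$ be the area of $J_{v^\circ}$ inside the sockets. By (15), $|A-1|\le Cw^2$. Moreover,
$$\mathcal E_{j+1}(v^{(j+1)})\le-cw^2+A\,\mathcal E_j(v^{(j)}),\qquad\mathcal J(v^{(j+1)})\le Cw^2+A\,\mathcal J(v^{(j)}).$$
We start from $\mathcal E_0(v^{(0)})\le Cw$ and $\mathcal J(v^{(0)})=1$.

For $j\le n^2=w^{-2}$, the powers $A^j$ stay between two positive constants. Hence there are constants $c_1,C_1>0$ such that, for large $m$,
$$\mathcal E_{n^2}(v^{(n^2)})\le-c_1,\qquad\mathcal J(v^{(n^2)})\le C_1. \tag{20}$$

**Step 3.** The supremum and the Lipschitz constant of $\mathbf g^{(n^2)}$ are at most $n^{C}\rho^{-2n^2}$. Take $N=n^{C_2n^2}$, with an integer $C_2$ so large that both are at most $\sqrt N$.

Sample $\mathbf g^{(n^2)}$ at the centers of the grid cells and round the values. Translating $Q$ to $\Omega$, we get $\mathbf g\in\mathcal G_N$ at uniform distance $O(N^{-1/2})$ from $\mathbf g^{(n^2)}$. The construction involves $N^{O(1)}$ explicit cubes, and $\mathbf g$ can be computed in time $N^{O(1)}$.

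Fix a rational $\varepsilon_0$ with $0<\varepsilon_0\le c_1/(C_1+4)$, and let $V$ be an output as in Theorem 1.2. If $\alpha(G)\le T$, Step 1 gives $V\ge-\varepsilon_0-o(1)$. If $\alpha(G)\ge T+\delta_0m$, (20) gives
$$V\le-c_1+\varepsilon_0C_1+\varepsilon_0+o(1)\le-3\varepsilon_0+o(1).$$
Comparing $V$ with $-2\varepsilon_0$ therefore distinguishes the two cases.

Finally, $\log N$ is comparable to $m^{2/(d-2)}\log m$. Since $d\ge5$, building $\mathbf g$ takes time $\exp(O(m^{2/3}\log m))$. Also
$$(\log N)^{\frac{d-2}2}(\log\log N)^{-C}=O\big(m(\log m)^{\frac{d-2}2-C}\big).$$
With $C=c_0+\frac{d-2}2$, an algorithm as in Theorem 1.2 would contradict Theorem 2.1. □

## A Drawing a graph in a grid

The following is a version of the embedding theorem of Kolmogorov and Barzdin [18].

**Lemma A.1.** *Let $D\ge3$, and let $G$ have $m$ vertices, of degrees between 1 and $\Delta$. For $n=\lceil Cm^{1/(D-1)}\rceil$, with $C=C(D,\Delta)$, one can construct in polynomial time disjoint trees $\Gamma_i$ in the grid $\{1,\dots,n-1\}^D$ with two properties. Each tree contains an edge parallel to $e_1$. For each edge $ij$ of $G$, a grid edge parallel to $e_1$ joins $\Gamma_i$ and $\Gamma_j$.*

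*Proof.* Take $\ell=\lceil(\Delta m)^{1/(D-1)}\rceil$ and a Hamiltonian path in $\{1,\dots,\ell\}^{D-1}$. Introduce a token for each incident pair of a vertex and an edge. Initially, place the tokens of each vertex at consecutive points of the path. In the final position, the two tokens of each edge are to be consecutive.

By [1], any permutation of this grid can be realized, constructively, in $O(\ell)$ rounds of disjoint exchanges of neighbours. Dilate the grid by 3, and draw the trajectories of the tokens with time running along $e_1$.

Each exchange can be drawn without intersection in a bounded number of time steps. One token steps aside in a third direction, the two move along parallel lines, and the first steps back. Hence the trajectories are disjoint, and fit in a grid of side $O(\ell)$. We let each begin and end with a step along $e_1$.

Join the initial points of the tokens of each vertex along the Hamiltonian path. Likewise, join the final points of the two tokens of each edge. For each edge of $G$, delete the last step of one of its two trajectories. The remaining components are the trees $\Gamma_i$, and the deleted steps are the required edges. □
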